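# A Short Proof of the Identification of Variant-Specific Challenge Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vaccine can protect better against one variant of a pathogen than against another. Perényi and Stensrud (2024) measured this difference by the challenge subtype effect. They showed that it equals a ratio of cause-specific hazard ratios, even when exposure and its confounders are unmeasured. Their proof identifies the effect within strata of the unmeasured variables and then removes the strata. Here we give a direct proof: the risk under challenge and the probability of becoming a case are two weighted averages of one function, and the result follows from linearity of expectation. The argument needs no stratum-specific ratios, and it allows vaccination to change how often people are exposed. We also show by example that three conditions used in the original proof, but not displayed in its hypotheses, cannot be omitted.

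## 1. Introduction

Vaccine trials record who becomes infected, when, and often with which variant. They seldom record who was exposed. Moreover, the participants who remain uninfected late in a trial are a selected group, and the selection differs between the arms. A hazard ratio therefore need not equal the effect that would be seen under a controlled exposure.

Comparing two variants can remove these difficulties, because factors shared by the variants cancel. The idea is old. Broome et al. (1980) compared serotype distributions in vaccinated and unvaccinated cases. Gilbert et al. (1998) and Gilbert (2001) gave conditions under which strain odds ratios have a per-exposure interpretation. More recently, Ashby et al. (2025) eliminated a shared frailty by comparing vaccine-preventable with vaccine-irrelevant infections.

A related literature defines effects through potential outcomes. Stensrud and Smith (2023) used the necessity of exposure to factor an observed risk into a probability of exposure and a risk given exposure. Janvin and Stensrud (2025) studied challenges that follow a period of isolation. Perényi and Stensrud (2024), hereafter PS, extended these ideas to competing variants. Their central identification result, Proposition 4, expresses the marginal challenge subtype effect in terms of observed hazards, allowing repeated exposures and unmeasured confounding. The only proof of it that we know is theirs, which passes through their Proposition 3 and Corollary 1.

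In this article, we prove the marginal result directly and obtain the two intermediate results as by-products. The factorization and the cancellation come from the work cited above. Our simplification is to apply them to the joint probability of treatment and new infection. Survival and exposure then enter through a single weight that never has to be computed. Proofs are given in Appendix A, and they use no result of PS.

### 1.1. An HIV vaccine trial

In the RV144 trial, infecting viruses were classified by whether they matched the vaccine at position 169 of the envelope protein (Rolland et al., 2012). Consider the participants who were exposed in the last follow-up interval. They may over-represent people with many contacts and under-represent people who are easily infected, to different degrees in the two arms. Suppose, however, that in a given arm the per-exposure risk for matched virus is the same multiple of that for mismatched virus in every type of participant. Then every mixture of participants has that same multiple. This observation drives the proof.

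## 2. Data structure and preliminary assumptions

Let $A\in\{0,1\}$ denote placebo or vaccine. In interval $t\in\{1,\dots,K\}$, let $E_t\in\{0,1,2\}$ be the variant of exposure, with $0$ for no exposure. Let $Y_t\in\{0,1,2\}$ be the variant of the first infection by the end of interval $t$, with $0$ for no infection and $Y_0=0$. As in PS, exposure is set to zero after infection, so that

$$E_t\neq0\implies Y_{t-1}=0. \tag{1}$$

We write $X$ for the baseline variables that PS call $(U,Z)$. Neither $X$ nor the exposures need to be observed, and statements conditional on $X$ hold almost surely. Overlines denote histories, and $Y_t^g$ is the outcome under an intervention $g$. Throughout, $a\in\{0,1\}$ and $j\in\{1,2\}$. Labels such as PS-9 refer to the numbered assumptions of PS.

**Assumption 1** (Matched exposure). If $Y_{t-1}=0$, then $Y_t\in\{0,E_t\}$. Likewise, if $g$ sets the exposure in interval $t$ to $e_t$ and $Y^g_{t-1}=0$, then $Y^g_t\in\{0,e_t\}$.

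That is, a new infection requires exposure to the same variant. Under consistency, this follows from exposure necessity (PS-8a) and no cross-infectivity (PS-9).

## 3. Time-to-event estimands

For a nonnegative table $x=(x_{aj})$, with rows indexed by treatment and columns by variant, let

$$R(x)=\frac{x_{11}/x_{01}}{x_{12}/x_{02}},$$

which is defined when $x_{01},x_{02},x_{12}>0$. Multiplying a row or a column by a positive number leaves $R$ unchanged. If $x_{a1}=\lambda_a x_{a2}$ for both $a$, then $R(x)=\lambda_1/\lambda_0$.

Fix any interval $k\in\{1,\dots,K\}$. All quantities below may depend on $k$. The challenge risks and the observed cause-specific hazards are

$$c_{aj}=\mathbb P\big(Y_k^{a,\,\overline e_{k-1}=0,\,e_k=j}=j\big),\qquad h_{aj}=\mathbb P(Y_k=j\mid Y_{k-1}=0,A=a).$$

**Definition 1** (Challenge subtype effect; PS). $CSE_k=R(c)$.

We write $c_{aj}(X)$, $h_{aj}(X)$ and $CSE_k(X)$ for the same quantities with every probability also conditioned on $X$.

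## 4. Time-to-event identification

For each $a$ and $j$, the assumptions involve two interventions $g$. In the table, $E_g$ denotes the exposures that $g$ sets, and $F_g$ is the event that an individual follows $g$ in the actual trial.

| Intervention | $g$ | $E_g$ | $F_g$ |
|---|---|---|---|
| Direct challenge | $(a,\ e_k=j)$ | $E_k$ | $\{A=a,\ E_k=j\}$ |
| Challenge after isolation | $(a,\ \overline e_{k-1}=0,\ e_k=j)$ | $\overline E_k$ | $\{A=a,\ \overline E_{k-1}=0,\ E_k=j\}$ |

**Assumption 2.** For each of these interventions:

- **2a.** Exchangeability: $\overline Y_k^g\perp\!\!\!\perp A\mid X$ and $Y_k^g\perp\!\!\!\perp E_g\mid Y^g_{k-1}=0,A=a,X$.
- **2b.** Positivity: $\mathbb P(F_g\mid X)>0$.
- **2c.** Consistency: $\overline Y_k^g=\overline Y_k$ on $F_g$.

**Assumption 3** (Ignorable non-exposure). $I(\overline E_{k-1}=0)\perp\!\!\!\perp Y_k\mid Y_{k-1}=0,A,E_k,X$.

Under Assumption 3, a first exposure carries the same risk as a repeated one. The remaining assumptions relate the two variants. Let

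$$\pi_{aj}=\mathbb P(A=a,E_k=j\mid X).$$

**Assumption 4** (Common variant mix). There is a constant $\alpha$ such that $\pi_{a1}=\alpha\,\pi_{a2}$ for both $a$.

The frequency of exposure may depend on $A$ and $X$ in any way. Only the share of each variant among the exposures is restricted.

**Assumption 5** (Scaled new infection). There are constants $\gamma_0,\gamma_1$ such that

$$\mathbb P(Y_k^{a,e_k=1}=1\mid Y_{k-1}^{a,e_k=1}=0,X)=\gamma_a\,\mathbb P(Y_k^{a,e_k=2}=2\mid Y_{k-1}^{a,e_k=2}=0,X).$$

This is the common multiple in the HIV example.

**Proposition 1** (Identification of the marginal $CSE_k$). *Suppose that Assumptions 1–5 hold and that $CSE_k$ is defined. Then $R(h)$ is defined, and*

$$CSE_k=\frac{\gamma_1}{\gamma_0}=\left.\frac{\mathbb P(Y_k=1\mid Y_{k-1}=0,A=1)}{\mathbb P(Y_k=1\mid Y_{k-1}=0,A=0)}\middle/\frac{\mathbb P(Y_k=2\mid Y_{k-1}=0,A=1)}{\mathbb P(Y_k=2\mid Y_{k-1}=0,A=0)}\right. .$$

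The proof is in Appendix A.1. It also yields the conditional statements of Proposition 3 and Corollary 1 of PS.

**Corollary 1** (Identification conditional on $X$). *Under Assumptions 1–4, $CSE_k(X)=R(h(X))$ wherever $CSE_k(X)$ is defined. If Assumption 5 also holds, the common value is $\gamma_1/\gamma_0$.*

### 4.1. Relation to the original assumptions

Assumptions 3 and 5 are PS-8b and PS-11. Assumptions 2 and 4 follow from PS-7 and PS-10 as these are used, at interval $k$, in Appendix C.4 of PS. That use goes beyond the displayed hypotheses in three places.

**(i) Treatment and exposure.** The original proof invokes $A\perp\!\!\!\perp E_k\mid\overline Y_{k-1},X$, which is not among the listed assumptions. Together with (1), this independence gives

$$\pi_{aj}=\mathbb P(A=a,E_k\neq0\mid X)\;\mathbb P(E_k=j\mid E_k\neq0,X).$$

PS-10 states that the last factor for $j=1$ is a constant multiple of that for $j=2$, so Assumption 4 follows. Assumption 4 is weaker than this pair of conditions, since it lets vaccination change the frequency of exposure.

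**(ii) Positivity.** The original proof conditions on a *first* exposure in interval $k$, which requires Assumption 2b. The displayed condition PS-7b concerns only $\mathbb P(A=a,E_k=j\mid X)$.

**(iii) The direct challenge.** The original proof applies PS-7 to the direct challenge, as in Assumption 2. The displayed condition concerns interventions on the whole exposure history.

Thus Proposition 1 assumes no more than the original proof does. Appendix B shows that the identification formula can fail if any one of (i)–(iii) is simply dropped.

### 4.2. Relation to the original proof

The argument in Appendices C.4–C.6 of PS has four stages.

1. Counterfactual risks are equated with risks given exposure.
2. Within each stratum of $X$, these risks are written as hazards divided by exposure probabilities among survivors. The denominators are then transformed until PS-10 applies.
3. The conditional and marginal effects are each shown to equal $\gamma_1/\gamma_0$.
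4. The stratum-specific hazards are averaged over the distribution of $X$ among the survivors in each arm.

We retain the first stage, which is the usual adjustment argument, and carry it out once for both interventions. The other three stages are replaced by the two expectations in (4) below. By (1), only survivors can be exposed, so the weight $\pi_{aj}$ already accounts for survival. We therefore need neither exposure probabilities among survivors, nor the distribution of $X$ among survivors, nor the conditional effect. Since we never divide by a stratum-specific risk, fully protected strata need no separate treatment.

## 5. Time-fixed estimands

For completeness, we recover the exposure-conditional results of PS, whose original proofs are already short. Consider a single period with $E,Y\in\{0,1,2\}$, and let

$$p_{aj}=\mathbb P(Y=j\mid A=a),\quad u_{aj}=\mathbb P(Y^a=j\mid E^a\neq0),\quad v_{aj}=\mathbb P(Y^a=j\mid E^a=j).$$

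In the notation of PS, $CCE=R(u)$, $CCS=R(v)$ and $CECE(j)=v_{1j}/v_{0j}$.

**Proposition 2.** *Suppose that $(Y^a,E^a)\perp\!\!\!\perp A$, that $\mathbb P(A=a)>0$, and that $(Y,E)=(Y^a,E^a)$ when $A=a$. Whenever the estimand in question is defined:*

*(a) if $E=0$ implies $Y=0$, then $CCE=R(p)$;*

*(b) if $Y\in\{0,E\}$ and $\mathbb P(E^a=1)/\mathbb P(E^a=2)$ does not depend on $a$, then $CCS=R(p)$;*

*(c) if $Y\in\{0,E\}$ and $E^{a=1}=E^{a=0}$, then $CECE(j)=p_{1j}/p_{0j}$.*

## 6. Discussion

A challenge trial and a field trial average the same per-exposure risks with different weights. Assumption 4 makes the field weights proportional across variants, and Assumption 5 makes the comparison of variants insensitive to the weights. This is why the depletion of susceptible individuals does not have to be modelled.

Both assumptions remain substantive. In particular, randomization and blinding do not ensure Assumption 4. If earlier exposures predict which variant a person meets later, an effective vaccine can change the variant mix among those still at risk. Appendix B.1 shows that this can produce an apparent variant-specific effect where there is none.

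## Appendix

### A. Proofs

#### A.1. Proof of Proposition 1

Put $r_{aj}=\mathbb P(Y_k=j\mid A=a,E_k=j,X)$, and let $g$ be either challenge with treatment $a$ and variant $j$. On $F_g$ we have $Y^g_{k-1}=Y_{k-1}=0$, by Assumption 2c and (1). Hence

$$\mathbb P(Y_k^g=j\mid Y^g_{k-1}=0,X)=\mathbb P(Y_k^g=j\mid F_g,X)=\mathbb P(Y_k=j\mid F_g,X)=r_{aj}. \tag{2}$$

The first equality uses Assumptions 2a and 2b to condition on $A$ and then on $E_g$. The second uses Assumption 2c. The third is the definition of $r_{aj}$ for the direct challenge, and follows from Assumption 3 and (1) for the challenge after isolation.

For the direct challenge, (2) turns Assumption 5 into $r_{a1}=\gamma_a r_{a2}$. Under isolation, Assumption 1 gives $Y^g_{k-1}=0$, so (2) reads $c_{aj}(X)=r_{aj}$. In the actual trial, Assumption 1 and (1) give

$$\mathbb P(A=a,Y_{k-1}=0,Y_k=j\mid X)=\mathbb P(A=a,E_k=j,Y_k=j\mid X)=\pi_{aj}r_{aj}. \tag{3}$$

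Taking expectations,

$$c_{aj}=\mathbb E(r_{aj}),\qquad h_{aj}=\frac{\mathbb E(\pi_{aj}r_{aj})}{\mathbb P(A=a,Y_{k-1}=0)}. \tag{4}$$

Substituting $r_{a1}=\gamma_ar_{a2}$ and $\pi_{a1}=\alpha\pi_{a2}$ yields

$$c_{a1}=\gamma_a\,c_{a2},\qquad h_{a1}=\alpha\gamma_a\,h_{a2}.$$

Since $\pi_{aj}>0$, we have $\alpha>0$, and $h_{aj}>0$ exactly when $c_{aj}>0$. Thus $R(h)$ is defined, and $R(c)=\gamma_1/\gamma_0=R(h)$. $\qquad\square$

#### A.2. Proof of Corollary 1

Equations (2) and (3) do not use Assumption 5. They give

$$c_{aj}(X)=r_{aj},\qquad h_{aj}(X)=\frac{\pi_{aj}r_{aj}}{\mathbb P(A=a,Y_{k-1}=0\mid X)}.$$

By Assumption 4, these tables differ by positive row and column factors, so they have the same value of $R$. Under Assumption 5, $r_{a1}=\gamma_ar_{a2}$, and that value is $\gamma_1/\gamma_0$. $\qquad\square$

#### A.3. Proof of Proposition 2

In case (a), consistency and independence give

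$$p_{aj}=\mathbb P(Y=j,E\neq0\mid A=a)=\mathbb P(E^a\neq0)\,u_{aj},$$

so $p$ and $u$ differ by row factors. In cases (b) and (c), the same argument gives $p_{aj}=\mathbb P(E^a=j)\,v_{aj}$. The multiplier is a row factor times a column factor in (b), and it does not depend on $a$ in (c). $\qquad\square$

### B. The conditions in Section 4.1 cannot be omitted

These examples are not used in the proofs. Each satisfies the displayed hypotheses of PS, with PS-8a and PS-9 understood as statements about individuals still at risk. Each violates exactly one of (i)–(iii).

Take $K=k=2$. Let $A$ be a fair coin, let $E_1$ be uniform on $\{0,1,2\}$, and let $\xi_1,\xi_2$ be uniform on $(0,1)$. These variables and $X$ are mutually independent. Draw $E_2$ given $(E_1,Y_1,X)$ using further independent noise. An individual at risk who is exposed in interval $t$ acquires that variant when $\xi_t$ falls below the risk specified in the example.

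Assumption 1 and consistency hold by construction. Exchangeability holds for interventions on the whole exposure history, because $A$ is randomized and $\xi_t$ is independent of everything that precedes $Y_t$.

#### B.1. Treatment and exposure

Let $X$ be constant. In both intervals and for both variants, let the risk be $3/4$ under placebo and $1/2$ under vaccine. Then Assumptions 2, 3 and 5 hold, and $CSE_2=1$.

In interval 2, let variants 1 and 2 be met with probabilities $(1/2,1/4)$ if $E_1=0$, and with probabilities $(1/4,1/2)$ if $E_1\neq0$ and $Y_1=0$. PS-10 holds because $X$ is constant. However,

$$\big(\mathbb P(E_2=1\mid A=a),\ \mathbb P(E_2=2\mid A=a)\big)=\begin{cases}(5/24,\ 4/24),&a=0,\\ (1/4,\ 1/4),&a=1.\end{cases}$$

Hence $h_{01}/h_{02}=5/4$ and $h_{11}/h_{12}=1$, so $R(h)=4/5\neq CSE_2$.

This model is compatible with Figure 1 of PS, which contains the arrow $E_1\to E_2$. Janvin and Stensrud (2025) noted that the same arrow can violate their conditions for identification with a single variant.

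#### B.2. Positivity

Let $X$ be constant, and let the risk in interval 1 be zero. Let $E_2$ be uniform on $\{0,1,2\}$ if $E_1=1$, and let $E_2=0$ otherwise. The risk in interval 2 is $1/2$, except when $(a,e_2)=(1,1)$, where it is $3/4,\ 1/2,\ 1/4$ for $e_1=0,1,2$.

Condition (i) and PS-10 hold, with $\alpha=1$. Under a direct challenge the risk is $1/2$ given any value of $E_2$, so Assumptions 2a and 5 hold. Assumption 3 holds because $E_2\neq0$ determines $E_1$, while $E_2=0$ determines $Y_2$.

Nobody has a first exposure in interval 2. All four hazards equal $1/18$, so $R(h)=1$, whereas $CSE_2=3/2$.

#### B.3. The direct challenge

Let $X\in\{0,1\}$ be a fair coin, and let the risk in interval 1 be zero. If $E_1\in\{0,1\}$, each variant is met in interval 2 with probability $(1+X)/6$. If $E_1=2$, let $E_2=0$. The risk in interval 2 is $1/2$, except when $(a,e_2,X)=(1,1,1)$, where it is $3/4,\ 3/4,\ 0$ for $e_1=0,1,2$.

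Conditions (i) and (ii) and PS-10 hold. Assumption 3 holds because $e_1=0$ and $e_1=1$ carry the same risk. Assumption 5 holds because the risk under a direct challenge is $1/2$ in both strata.

The direct challenge is confounded by $E_1$. Here $c_{11}=5/8$ and the other challenge risks are $1/2$, while $h_{11}=1/9$ and the other hazards are $1/12$. Thus $CSE_2=5/4$, whereas $R(h)=4/3$.
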